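# Network Creation Equilibria Can Have Arbitrarily Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network creation game of Fabrikant et al., each of $n$ agents buys edges at price $\alpha$ and also pays its total distance to the other agents. Work on the tree conjecture rules out short cycles first and then argues against hypothetical equilibria in which every cycle is long. We ask whether such equilibria exist at any price, and we show that they do. There is an absolute constant $c>0$ such that, for every $g\ge5$, all sufficiently large $n$ and all $n^{1-c/g^4}\le\alpha\le n/5$, some strict Nash equilibrium contains a cycle but has no cycle shorter than $g$. Conversely, for fixed $0<\varepsilon<1$, large $n$ and $\alpha\le n^{1-\varepsilon}$, every non-tree equilibrium has girth $O(1/\varepsilon)$. Thus, for prices up to $n/5$, the largest girth of a non-tree equilibrium tends to infinity exactly when $\alpha=n^{1-o(1)}$.

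## 1 Introduction

A long cycle looks fragile in a network built by selfish agents. The owner of one of its edges can slide that edge along the cycle, redirect it to a central vertex, or sell it. Deviations of this kind drive the progress on the tree conjecture. They also suggest that an equilibrium containing a cycle should always contain a short one. This paper shows that the suggestion is false.

### 1.1 The Network Creation Game

The game $(n,\alpha)$ of Fabrikant et al. [9] is played by the $n$ vertices of a graph. Each vertex $v$ chooses a set $E_v$ of incident edges, and the chosen edges form an undirected graph $G$. The cost to $v$ is
$$\alpha|E_v|+D(v),\qquad\text{where } D(v)=\sum_u d_G(u,v).$$
The choices form a *Nash equilibrium* if no vertex can lower its cost by changing its own set. The equilibrium is *strict* if every such change raises the cost. Equilibrium graphs are connected. The *girth* of one that is not a tree is the length of its shortest cycle.

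### 1.2 The Girth of an Equilibrium

The tree conjecture asserts that all equilibria are trees when $\alpha>n$. Mamageishvili et al. [11] proved that every cycle in an equilibrium has length at least $2\alpha/n+2$, and they bounded $\alpha$ for each girth up to $10$. Àlvarez and Messegué [3] analysed equilibria of girth above $14$ at high prices. After further work of Bilò and Lenzner [5], Dippel and Vetta [7] proved the conjecture for $\alpha>2n$. Their proof deduces that the girth is at least $7$ and then works to reach a contradiction.

This raises a question. *Does a non-tree equilibrium of girth at least $7$ exist at any price?* If not, the theorem of [7] would follow from that first deduction alone. More generally, is the girth bounded by an absolute constant?

The largest girth we know of in an earlier equilibrium is five, attained by the Petersen graph [9]. The affine-plane equilibria of Albers et al. [1] have diameter two. Alimi et al. [2] recently found equilibria of unbounded diameter at certain prices $\alpha=o(n)$, but their graphs contain $4$-cycles. The girth is bounded for $\alpha\le n^{1-\varepsilon}$, because the diameter is [6]. It is also bounded for $\alpha>(1+\varepsilon)n$, because biconnected components then have bounded size [4].

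### 1.3 Our Contribution

We show that no absolute bound exists.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $g\ge5$ be an integer, let $n$ be sufficiently large in terms of $g$, and let*
$$n^{1-c/g^4}\le\alpha\le n/5.$$
*Then the game $(n,\alpha)$ has a strict Nash equilibrium that is not a tree and has girth at least $g$.*

A nearly linear price is necessary.

**Theorem 2.** *If $0<\alpha\le n/6$, then every non-tree Nash equilibrium has girth at most*
$$10+\frac{6\log n}{\log\left(\frac{n}{2\alpha}-1\right)}.$$

At $\alpha=n^{1-\varepsilon}$ this bound is linear in $1/\varepsilon$, whereas the bound inherited from [6] is exponential. Together the theorems give the following characterization.

**Corollary 3.** *Let $0<\alpha=\alpha(n)\le n/5$. The largest girth of a non-tree Nash equilibrium (taken to be $0$ if there is none) tends to infinity with $n$ if and only if $\alpha=n^{1-o(1)}$.*

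As a by-product, the price of anarchy is unbounded at $\alpha=Cn$ for each fixed $0<C\le1/5$. Schlegel [12] asked about such prices, and they are left open in [2].

In our construction almost all agents are leaves attached to a set of *hubs*, so only distances to hubs matter. We prescribe these distances before the graph exists. The prescription makes every purchase in certain long cycles, called *rings*, uniquely optimal by a wide margin. We then select a sparse family of rings that creates no short cycle. It gives each ring vertex its prescribed distance to all but a bounded number of hubs, and the margin absorbs these exceptions.

Several ingredients have precedents. Treating pendant trees as vertex weights is standard [3, 11]. Lenzner [10] viewed best responses as facility location problems, and finite geometry was used to build equilibria in [1, 2]. Our greedy avoidance of short cycles is in the spirit of Erdős and Sachs [8]. The proof of Theorem 2 is a ball-growing argument, as in [6].

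### 1.4 Overview of Paper

Section 2 defines rings and hubs, along with the *heights* that encode the prescribed distances. Section 3 builds a graph of large girth that realizes the heights. Section 4 shows that every deviation in this graph is harmful. Section 5 completes the proofs of the main results.

## 2 Preliminaries

Fix $g\ge5$ and put
$$R=2g+5,\qquad L=6R,\qquad K=(R+1)^2.$$
Fix a prime $q\ge3L$. Let $\delta=c/g^4$, where $c$ is chosen in Section 3.2, and suppose $n^{1-\delta}\le\alpha\le n/5$. Put
$$z=\lceil n^\delta\rceil,\qquad s=\lfloor\tfrac1{10}\log_q n\rfloor,\qquad M=q^s.$$
Asymptotic notation refers to $n\to\infty$ with $g$ fixed, uniformly in $\alpha$. Let $m$ be the least integer with $m\ge31$ and $m\alpha/n\ge6.1$. Then
$$6.1\le m\alpha/n\le6.3,\qquad m=O(z),\qquad s=O(\log z).\tag{1}$$

### 2.1 Rings

A *position* is a pair $\pi=(t,a)\in\mathbb Z_L\times\{0,1,2\}$. It has *row* $t$, *column* $a$ and *residue* $t\bmod3$. Give the positions distinct elements $\lambda_\pi\in\mathbb F_q$. A *junction* is a pair $(\pi,\xi)$ with $\xi\in\mathbb F_q^s$.

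Each polynomial $P$ of degree at most two with coefficients in $\mathbb F_q^s$ defines a *ring*. Its vertices are the $3L$ junctions $(\pi,P(\lambda_\pi))$ and $L$ *buyers* $(t,P)$, one in each row. The buyer $(t,P)$ buys four edges: one to $(t+1,P)$, and one to each of the ring's three junctions in row $t$.

Rings may share junctions, but they never share buyers. We write $d_P$ for distance within the ring. Any three junctions in distinct positions lie in exactly one ring. Hence two such junctions lie in $M$ rings, and one junction lies in $M^2$ rings.

### 2.2 Heights

Each vertex $v$ has an integer *height* $f_v(\kappa)$ on each of a collection of *traits* $\kappa$. We specify the heights of junctions. For a buyer $u$ in ring $P$ we then set
$$f_u(\kappa)=\max\{f_y(\kappa)-d_P(u,y): y\text{ a junction of }P\}.\tag{2}$$

The *primary traits* are listed below, where $\rho\in\mathbb Z_3$ and $a\in\{0,1,2\}$. They carry weights $\omega(\kappa)$ that sum to $m$. The last column follows from (2).

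| Trait | Weight | Height of a junction | Height of a buyer |
|---|---|---|---|
| $A_a$ | $2$ if $a=1$, else $4$ | $1$ in column $a$, else $-1$ | $0$ |
| $B_\rho$ | $1$ | $2$ in residue $\rho$ and column $1$, else $0$ | $1$ in residue $\rho$, else $0$ |
| $C_{\rho,a}$ | $2$ | $1$ in residue $\rho$ and column $a$, else $-1$ | $0$ in residue $\rho$, else $-1$ |
| $Z$ | $m-31$ | $0$ | $-1$ |

The remaining traits serve to break ties. On them, a junction has height $-1$ unless stated otherwise.

* There is a *pair trait* for each pair of positions whose rows are at cyclic distance at least $3$. Junctions in these two positions have height $1$.
* There is a *direction trait* for each row $t$. Junctions in row $t$ have height $2$ in column $1$ and height $0$ in the other columns.
* There is a *code trait* $(t,a,e,Q)$ for each position $(t,a)$, each $e\in\{1,\dots,s\}$ and each polynomial $Q$ over $\mathbb F_q$ of degree at most two. A junction $(\pi,\xi)$ has height $1$ if it is in row $t-1$ and $\xi_e\ne Q(\lambda_\pi)$, or if $\pi=(t,a)$ and $\xi_e=Q(\lambda_\pi)$.
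* There is one *anchor trait*, on which every junction has height $-1$.

These definitions are symmetric under cyclic renumbering of the rows.

**Lemma 4.** *On each trait, the heights of adjacent vertices of a ring differ by at most one, and every buyer has a neighbour of greater height.*

*Proof.* Junction heights lie in $[-1,2]$, and within one row they differ by at most $2$. Junctions in different rows are at distance at least $3$ in the ring. So (2) remains true when $u$ is a junction. Its right side changes by at most one along an edge. It increases when a buyer steps towards a maximizing $y$. ∎

### 2.3 Hubs

Each *hub* has one trait, and we write $f_v(i)$ for the height of $v$ on the trait of hub $i$. Our aim is that $d(v,i)=R-f_v(i)$, with few exceptions.

The hubs are partitioned into *groups*. A group for a non-anchor trait $\kappa$ consists of $z^3$ hubs of trait $\kappa$ and $z$ hubs of the anchor trait, called *anchors*. We create enough groups to obtain the following numbers.

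| Kind of trait | Hubs per trait | Hubs in total |
|---|---|---|
| primary | $\omega(\kappa)z^6$ | $mz^6$ |
| pair | $z^5$ | $O(z^5)$ |
| direction | $z^4$ | $O(z^4)$ |
| code | $z^3$ | $O(z^3\log z)$ |

By (1) there are $O(z^4)$ groups, and so $O(z^5)$ anchors. The number of hubs is therefore
$$N=mz^6+O(z^5)=O(z^7).$$

**Lemma 5.** *There is a graph $J$ on the hubs, with all edges inside groups, such that for any distinct hubs $i,i'$ at least $z/8$ anchors outside $\{i,i'\}$ are adjacent in $J$ to $i'$ but not to $i$.*

*Proof.* On one group, take each edge independently with probability $1/2$. By the Chernoff bound, each of the $O(z^6)$ ordered pairs fails with probability $e^{-\Omega(z)}$. So some graph works for one group, and we copy it to every group. Every hub now has at least $z/8$ anchor neighbours, which handles pairs from different groups. ∎

The graph $J$ is not part of the network. It only specifies the intended distances between hubs:
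$$h(i,j)=\begin{cases}0&\text{if }i=j,\\ R+1&\text{if }ij\in J,\\ R&\text{otherwise.}\end{cases}$$

A position is *quiet* for hub $i$ if it lies in column $0$ or $2$ and all its junctions have height at most $0$ on every hub in the group of $i$. Note that junctions in columns $0$ and $2$ never have height above $1$.

**Observation 6.** *For every hub $i$ and row $t$, some position in the two rows $t\pm(g-3)$ is quiet for $i$.*

*Proof.* These rows are distinct and not consecutive, and they contain four positions in columns $0$ and $2$. Consider the non-anchor trait of the group. Its positive junctions are confined to one column, to two positions, or to two consecutive rows. So one of the four positions has none. ∎

## 3 Turning Heights into Distances

The function $R-f_v(i)$ stays close to $R$, so it cannot itself be the distance to hub $i$. We must provide paths along which the distance descends to zero. The difficulty is to do so for all hubs at once while disturbing only a bounded number of distances at each vertex.

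### 3.1 Tags and Tasks

A *tag* is a map $p$ from the hubs to $\{1,\dots,R+2\}$. It *marks* hub $i$ if $p(i)<R+2$. Its *depth* is its least entry, and its *mass* is $|p|=\sum_i(R+2-p(i))$. The tag is *valid* if
$$|p|\le K\qquad\text{and}\qquad p(i)+p(j)\ge h(i,j)\text{ for all }i,j.$$
A valid tag marks at most $K$ hubs. Since $R>2g+2$, it has at most one *small* entry, meaning an entry at most $g+1$. There are at most $(N+1)^K$ valid tags.

A junction or buyer $v$ with tag $p_v$ has *labels*
$$\ell_v(i)=\min\{R-f_v(i),\,p_v(i)\}.$$
A hub $j$ has labels $\ell_j(i)=h(j,i)$. The labels of junctions and hubs are at most $R+1$. We will arrange that labels equal distances.

At the outset, some junctions are declared *outer* and receive valid tags of depth at least $g+2$. Some others are declared *gates* and receive valid tags of depth exactly $g$. These choices are made in Section 3.2. The remaining junctions are *free*. A free junction that later receives a tag becomes *inner*.

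Some inner junctions will be *ports*. A port of hub $i$ lies in a position quiet for $i$, has tag entry $1$ at $i$, and buys an edge to $i$. No other junction buys an edge.

We begin by turning a free junction into a port of $i$, for each ordered pair of distinct hubs $i,j$. Its tag is $1$ at $i$, is $h(i,j)-1$ at $j$, and is $R+2$ elsewhere. These *initial ports* have valid tags.

Next, each pair $(y,i)$ of a tagged junction and a hub is a *task*, with two exceptions:

* **(a)** $y$ is inner and $p_y(i)$ is small;
* **(b)** $y$ is a port of a hub $j$ and $\ell_y(i)=h(j,i)+1$.

We perform the tasks one at a time, including those of newly tagged junctions. To perform $(y,i)$ we add a new ring $P$ through $y$. First we fix the position of an *apex* $y^*$, a junction of the ring with $d_P(y,y^*)=k$. There are three types of task.

1. If $y$ is outer, then $k=\ell_y(i)-g$. Here $2\le k\le R$, so a suitable position exists.
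2. If $y$ is a gate and $p_y(i)=g$, then $k=g-1$. By Observation 6 we may choose a position that is quiet for $i$, and we do so.
3. In all other cases $k=2$.

For each vertex $v$ of the ring define
$$\begin{aligned}p'_v(i)&=\min\{R+2,\ \ell_y(i)-k+d_P(v,y^*)\},\\ p'_v(j)&=\min\{R+2,\ p_y(j)+d_P(v,y)\}\qquad(j\ne i).\end{aligned}\tag{3}$$
We call $y^*$ the ring's *source* for $i$, and $y$ its source for every other hub. The tags (3) depend on rows and positions, but not on the choice of $P$. Moreover, $p'_y$ and $p_y$ give $y$ the same labels.

The ring *fits* the task if each of its junctions $v\ne y$ is as follows.

* If $p'_v$ has depth at least $g+2$, then $v$ is outer with tag $p'_v$.
* If $v$ is the apex in a task of type 1, then $v$ is a gate with tag $p'_v$.
* Otherwise $v$ is still free.

We add a ring that fits, and give its buyers and its free junctions the tags (3). In a task of type 2 the apex has entry $1$ at $i$, and it becomes a port of $i$.

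We record what each type does when $p_y$ is valid. In type 1 the apex has depth $g$ and all other junctions have depth at least $g+2$, so no inner junction is created. In type 2 all new inner junctions have their small entry at $i$. In type 3 the small entry of $y$ is at some $j\ne i$, so $\ell_y(i)-k\ge R-(g+1)-2=g+2$. The new inner junctions then have their small entry at $j$, and they have greater depth than $y$.

**Lemma 7.** *Throughout the process:*

1. *the tags $p'_v$ with $v\ne y$ are valid;*
2. *all tag entries of junctions are at least $3$, except the entry of a port at its own hub;*
3. *if $w$ is a port of $j$, then $|\ell_w(i)-h(j,i)|\le1$ for every hub $i$.*

*Proof.* Statement 3 holds for any port with a valid tag. It is clear for $i=j$. For $i\ne j$ we have $\ell_w(i)\le R+1\le h(j,i)+1$. Validity gives $p_w(i)\ge h(j,i)-1$, and quietness gives $R-f_w(i)\ge h(j,i)-1$.

We prove the other statements by induction. Consider a task $(y,i)$. Distinct junctions of a ring are at distance at least $2$, and $\ell_y(i)-k\ge g$ except in type 2. Hence statement 2 persists.

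Let $v\ne y$, and suppose $p_y$ marks $b$ hubs. In passing from $p_y$ to $p'_v$, the contribution to the mass of each marked hub $j\ne i$ falls by at least one. The contribution of $i$ is replaced by at most $R+1$. Thus
$$|p'_v|\le|p_y|-b+R+1.$$
If $b\ge R+1$, this is at most $|p_y|\le K$. Otherwise $|p_y|\le R(R+1)$, and again $|p'_v|\le K$.

Entries at hubs other than $i$ do not decrease, so it remains to check pairs $i,j$. We claim that $\ell_y(i)+p_y(j)\ge h(i,j)$. If $\ell_y(i)=p_y(i)$, this is the validity of $p_y$. Otherwise $\ell_y(i)\ge R-2$, which suffices when $p_y(j)\ge3$. In the remaining case $y$ is a port of $j$, and statement 3 applies. Since $d_P(v,y^*)+d_P(v,y)\ge k$, the claim yields $p'_v(i)+p'_v(j)\ge h(i,j)$. ∎

### 3.2 Choosing the Rings

Define
$$\theta=\frac1{2(N+1)^K},\qquad \Lambda=(3LN)^{g+2},\qquad \eta=\frac{\theta^{3L+1}}{100L\Lambda},\qquad \Delta=\left\lceil\frac{72L^2N}{\eta\theta^{3L}}\right\rceil.$$
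We need
$$\frac{(\Delta+N)^gN^2\Lambda}{\eta\theta^{3L}}\le\sqrt M.\tag{4}$$
For large $n$, the left side is at most $N^{c_1g^4}$ for an absolute constant $c_1\ge1$. Also $N\le n^{8\delta}$ and $M\ge n^{1/10}/q$. So (4) holds for large $n$ if we take $c=1/(200c_1)$.

**Lemma 8.** *The outer junctions and gates can be chosen so that all tasks can be performed, using distinct rings whose union has no cycle shorter than $g$.*

*Proof.* Give each junction a random initial status, independently. It is outer with any given valid tag of depth at least $g+2$ with probability $\theta$. It is a gate with any given valid tag of depth $g$ with probability $\eta$. Otherwise it is free, which happens with probability at least $1/2$.

Fix a junction $y$ in position $\pi$. A *pattern* prescribes an initial status, including the tag, at each other position, with at most one gate. Put $\beta=\eta\theta^{3L}$ if the pattern has a gate, and $\beta=\theta^{3L}$ otherwise. A ring through $y$ matches the pattern with probability at least $\beta$.

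The rings through $y$ split into $M$ classes of the form
$$\{P+\xi\,(X-\lambda_\pi)^2:\ \xi\in\mathbb F_q^s\}.$$
Rings in one class share no junction but $y$, so they match independently. By the Chernoff bound and (4), fewer than $\beta M/2$ of them match with probability at most $e^{-\sqrt M/8}$. The number of junctions, patterns and classes is polynomial in $n$. So, with probability $1-o(1)$, every junction has at least $\beta M^2/2$ matching rings for every pattern.

Likewise, with probability $1-o(1)$, every position has at least $M/4\ge N^2$ free junctions, which is enough for the initial ports. By Markov's inequality, with probability at least $1/2$ there are at most $3LM\eta/\theta$ gates. Fix an outcome with all three properties.

We next bound the number of inner junctions. Each descends from a gate or an initial port. The tasks of one junction create at most $3LN$ inner junctions, and those created by an inner junction have greater depth than it has. So there are at most $g+1$ generations. By (4), the number of inner junctions never exceeds
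$$\left(\frac{3LM\eta}{\theta}+N^2\right)\Lambda\le\frac{\theta^{3L}M}{8}.\tag{5}$$

Now consider a task $(y,i)$. By Lemma 7 its requirements form a pattern. Let $G^\circ$ be the union of the rings added so far, with all other junctions as isolated vertices. From the rings that match the pattern we discard three families.

First, discard the rings in which a junction required to be free has already become inner. This concerns only types 2 and 3, where $\beta=\theta^{3L}$. A junction other than $y$ lies in at most $M$ rings through $y$. So by (5) we lose at most $\beta M^2/8$ rings.

Second, discard the rings containing a junction other than $y$ whose degree in $G^\circ$ is at least $\Delta$. There are at most $3LMN$ tasks, so at most $9L^2MN/\Delta$ junctions have such a degree. We lose at most $\beta M^2/8$ rings. As each junction has at most $N$ tasks of its own, this rule keeps all degrees in $G^\circ$ at most $\Delta+N$.

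Third, discard the rings containing two distinct junctions at distance less than $g$ in $G^\circ$. Fix the two positions. If one of them is the position of $y$, there are at most $(\Delta+N)^g$ close pairs involving $y$, each lying in $M$ rings. Otherwise there are at most $M(\Delta+N)^g$ close pairs, each lying in one ring through $y$. By (4), we lose at most $9L^2M(\Delta+N)^g\le\beta M^2/8$ rings in all.

Some ring survives. It fits the task, and by the third rule it has not been used before. A cycle created by adding it is either its own cycle of $L$ buyers, or contains a path of $G^\circ$ between two of its junctions. In both cases the cycle has length at least $g$. ∎

### 3.3 Distances and Girth

The *skeleton* consists of the hubs, the tagged junctions, the added rings and the edges bought by ports. Junctions that are still free are deleted.

**Lemma 9.** *In the skeleton, $d(v,i)=\ell_v(i)$ for every vertex $v$ and hub $i$.*

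*Proof.* Fix $i$. Labels are non-negative integers, and only $i$ has label $0$. Along any edge the label changes by at most one, by Lemma 4, equation (3) and Lemma 7. So it suffices to show that each $v\ne i$ has a neighbour with a smaller label.

Suppose $v$ is a buyer. If $\ell_v(i)=R-f_v(i)$, use Lemma 4. Otherwise step towards the source for $i$ in its ring.

Suppose $v$ is a hub. Then one of its initial ports has tag entry $h(v,i)-1$ at $i$.

Suppose $v$ is a junction. If $(v,i)$ is a task, use the neighbour of $v$ in the ring added for that task. In exception (b), use the hub of $v$. In exception (a), either $v$ is a port of $i$, or $v$ was tagged in a ring where it is not the source for $i$. In the latter case use its neighbour in that ring. ∎

**Lemma 10.** *The skeleton contains a cycle, and its girth is at least $g$.*

*Proof.* An initial port in column $a$ has a task for every hub of trait $A_a$ other than its own hub. So some ring is added. By Lemma 8, it remains to consider cycles through a hub $i$.

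We claim that if $0<\ell_v(i)<g$, then at most one neighbour $x$ of $v$ has $\ell_x(i)\le\ell_v(i)$. Such a vertex $v$ is a buyer or an inner junction, and all labels up to $g$ at such vertices come from tags.

If $v$ is a buyer, it is at distance less than $g<L/2$ from the source for $i$ in its ring. By (3), all its neighbours but one have larger labels.

If $v$ is inner, it lies only in the rings of its own tasks and in the ring that tagged it, if any. By exception (a), it is the source for $i$ in the rings of its own tasks, so its neighbours there have larger labels. If $v$ is not a port, just one neighbour remains. If $v$ is a port, its hub is $i$ and it is also the source for $i$ in any ring that tagged it. Then only $i$ remains. This proves the claim.

Suppose a cycle through $i$ has length less than $2g$. Its vertex farthest from $i$ has label less than $g$, and both neighbours of that vertex on the cycle have labels no larger. This contradicts the claim. ∎

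## 4 Deviation Strategies

By (4) we have $N\le M$, so the skeleton has $O(MN)=O(n^{1/5})$ vertices. To obtain the graph $G$, distribute the remaining agents as evenly as possible among the hubs as *leaves*. Each hub buys the edges to its leaves. Every hub then has $W$ or $W+1$ leaves, where $n=NW+O(n^{1/5})$ and $W\ge n^{4/5}$. By (1),
$$\alpha=(6+\sigma)z^6W\qquad\text{with}\qquad0.09\le\sigma\le0.31.\tag{6}$$

Give a leaf of hub $j$ the labels $h(j,i)+1$, so that Lemma 9 holds throughout $G$. Give hubs height $0$ and leaves height $-1$ on every trait. Then every vertex $x$ satisfies
$$\ell_x(i)\ge R-f_x(i)\qquad\text{for all but at most $K$ hubs }i.\tag{7}$$
We write $f^+=\max\{f,0\}$. From the table of primary traits,
$$\sum_{\kappa\text{ primary}}\omega(\kappa)f_x(\kappa)^+=\begin{cases}6&\text{if $x$ is a junction,}\\1&\text{if $x$ is a buyer,}\\0&\text{if $x$ is a hub or a leaf.}\end{cases}\tag{8}$$

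### 4.1 The Cost of a Deviation

We describe a strategy of $v$ by the set of vertices to which it buys edges. A hub that drops one of its leaves incurs infinite cost. So we assume that hubs keep their leaves, and we omit those leaves from the set.

Let $S_0$ be the present strategy of $v$, and let $S\ne S_0$ be another. Write $d'$ for distance after the change, and put
$$\varepsilon(i)=\min\{R+4,\,d'(v,i)\}-\ell_v(i).$$
All labels are at most $R+2$, so $|\varepsilon(i)|\le R+4$.

**Lemma 11.** *The change in the cost of $v$, divided by $W$, is at least*
$$(6+\sigma)z^6\,(|S|-|S_0|)+\sum_i\varepsilon(i)-o(1+|S|).$$

*Proof.* Select $W$ leaves at each hub. Only $O(n^{1/5})$ vertices are not selected, and $G$ has diameter at most $2R+4$. Hence, before the change,
$$D(v)\le W\sum_i(\ell_v(i)+1)+O(n^{1/5}).$$
After the change, a selected leaf outside $S\cup\{v\}$ is still adjacent only to its hub. So the new distance sum is at least
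$$W\sum_i\big(\ell_v(i)+\varepsilon(i)+1\big)-(R+5)(|S|+1).$$
Subtract and apply (6). ∎

After its first edge, a shortest path from $v$ uses only edges of $G-v$. In particular,
$$d'(v,i)\ge\min\Big\{\ell_v(i),\ 1+\min_{x\in S}\ell_x(i)\Big\}.\tag{9}$$

We now isolate the effect of the primary traits. Say that $S$ *misses* a trait if every member of $S$ has negative height on it. Let $\nu(S)$ be the number of missed traits among the six $C_{\rho,a}$ with $\rho\in\{0,1\}$. Define
$$\Phi(S)=(6+\sigma)|S|-\sum_{\kappa\text{ primary}}\omega(\kappa)\max_{x\in S}f_x(\kappa)^++2\nu(S),$$
where this maximum is $0$ if $S$ is empty.

Call $S$ *standard* if it consists of one buyer and three junctions, one from each column, where the junctions all have the same residue in $\{0,1\}$ and the buyer has the other residue in $\{0,1\}$.

**Lemma 12.** *Every set $S$ has $\Phi(S)\ge\sigma|S|$. A standard set has $\Phi=5+4\sigma$, and a single hub has $\Phi=6+\sigma$. Every other set has $\Phi\ge5+5\sigma$, and has $\Phi\ge6+2\sigma$ unless it contains a junction from every column.*

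*Proof.* The two exact values are read from the table. Suppose $S$ contains $k_a$ junctions of column $a$, together with $b$ buyers and $b'$ other vertices. The junctions of column $a$ share the trait $A_a$, whose weight is at least $2$. So (8) gives
$$\Phi(S)\ge(5+\sigma)b+(6+\sigma)b'+\sum_a\big(\sigma k_a+2(k_a-1)^+\big)+2\nu(S).$$
In particular $\Phi(S)\ge\sigma|S|$. Note also that $6+2\sigma\ge5+5\sigma$.

If $S$ contains a hub and another vertex, then $\Phi(S)\ge6+2\sigma$. Assume now that $S$ has no hub. Then $C_{\rho,a}$ is missed unless $S$ has a buyer of residue $\rho$ or a junction of residue $\rho$ in column $a$. There are three cases.

* If $S$ has buyers of both residues $0$ and $1$, then $\Phi(S)\ge10$.
* If it has buyers of neither, then column $a$ contributes at least $\sigma k_a+2(k_a-1)^++2(2-k_a)^+\ge2+\sigma$. Hence $\Phi(S)\ge6+3\sigma$.
* Suppose it has buyers of exactly one. If some $k_a=0$, then a trait is missed and $\Phi(S)\ge7+\sigma$. Otherwise one buyer and three junctions contribute $5+4\sigma$. Unless $S$ is standard, a further member or a missed trait adds at least $\sigma$. ∎

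### 4.2 Every Deviation Is Harmful

We treat three kinds of agent in turn.

**Lemma 13.** *Every deviation by a hub, a leaf, or a junction that is not a port raises its cost.*

*Proof.* Here $S_0=\emptyset$. We have $\ell_v(i)\le R+1$, except when $v$ is a leaf and $i$ is one of the $O(z^3)$ neighbours in $J$ of its hub. By (7), (8) and (9),
$$\sum_i\varepsilon(i)\ge-|S|\big(6z^6+O(z^5)\big).$$
Since $\sigma\ge0.09$, Lemma 11 gives the result. ∎

**Lemma 14.** *Every deviation by a port raises its cost.*

*Proof.* Let $w$ be a port of $i$, so $S_0=\{i\}$. By symmetry, assume $w$ has residue $2$. Let its column be $a\in\{0,2\}$.

Consider the anchors and the hubs whose trait is $C_{\rho,a'}$ for some $\rho\in\{0,1\}$ and some $a'$. Let $\Omega$ consist of those hubs $j$ among them with $h(i,j)=R$ and $p_w(j)=R+2$. This excludes only $O(z^3)$ of them.

For $j\in\Omega$ we have $\ell_w(j)=R+1$, so $(w,j)$ is not a task. Therefore $p'_w(j)=R+2$ in every ring containing $w$. Each buyer adjacent to $w$ thus has tag entry at least $R+1$ at $j$. Such a buyer has residue $2$, so its height on $j$ is at most $-1$, and its label is at least $R+1$. We conclude that
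$$\varepsilon(j)\ge1\quad\text{if $j\in\Omega$ and }\ell_x(j)\ge R+1\text{ for all }x\in S.\tag{10}$$

First suppose that $S$ is not a single hub. Ignore the non-primary hubs, the hubs excluded from $\Omega$, and the exceptions in (7) for members of $S$. These number $O(z^5+|S|)$. For every other hub $j$, (9) gives $\varepsilon(j)\ge-\max_{x\in S}f_x(j)^+$. On the traits counted by $\nu(S)$, (10) gives $\varepsilon(j)\ge1$. On the trait $A_a$ we have $\varepsilon(j)\ge0$, because $\ell_w(j)\le R-1$ and no height there exceeds $1$.

Let $\chi=1$ if $S$ contains a junction of column $a$, and $\chi=0$ otherwise. The bound of Lemma 11 is then at least
$$z^6\big(\Phi(S)+4\chi-6-\sigma\big)-O(z^5+|S|).$$
By Lemma 12, the bracket is at least $\max\{\sigma,\ \sigma|S|-7\}$. So the cost rises.

Now suppose $S=\{i'\}$ for a hub $i'\ne i$. By (9), $\varepsilon(i')\ge-R$ and $\varepsilon(j)\ge0$ for all $j\ne i'$. By Lemma 5, at least $z/8-K$ anchors $j\in\Omega$ have $h(i',j)=R+1$. So (10) gives $\sum_j\varepsilon(j)\ge z/8-K-R$, and the cost rises again. ∎

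**Lemma 15.** *Every deviation by a buyer raises its cost.*

*Proof.* By symmetry, let the buyer be $u=(0,P)$. Then $S_0$ is standard. The only vertex that buys an edge to $u$ is $u^-=(-1,P)$. On each trait define
$$f^-=\max\{f_x-1:\ x\ne u\text{ is adjacent to }u^-\},\qquad F_S=\max\big(\{f^-\}\cup\{f_x:x\in S\}\big).$$
After the change, a shortest path from $u$ to a hub either starts with a member of $S$, or passes through $u^-$ to another neighbour of $u^-$. So (7) gives $d'(u,i)\ge R+1-F_S(i)$ for all but $O(1+|S|)$ hubs. Lemma 4 gives $F_{S_0}\le f_u+1$, and hence $\ell_u(i)\le R+1-F_{S_0}(i)$. Since $F_S\ge-2$, the bound of Lemma 11 is at least
$$(6+\sigma)z^6(|S|-4)+\sum_i\big(F_{S_0}(i)-F_S(i)\big)-O(1+|S|).\tag{11}$$
We examine the traits in decreasing order of their number of hubs.

*Primary traits.* We have $f^-\le f_{u^-}$. Also $f^-=1$ on $B_2$, and $f^-=0$ on each $C_{2,a}$. The table therefore gives
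$$\sum_{\kappa\text{ primary}}\omega(\kappa)F_S(\kappa)\le1+\sum_{\kappa\text{ primary}}\omega(\kappa)\max_{x\in S}f_x(\kappa)^+-2\nu(S),$$
with equality for standard sets. So (11) is at least
$$z^6\big(\Phi(S)-5-4\sigma\big)-O(z^5+|S|).$$
Suppose $S$ is not standard. By Lemma 12 the bracket is at least $\min\{\sigma,1-3\sigma\}\ge0.07$, and it is also at least $\sigma|S|-7$. So the cost rises.

Assume from now on that $S$ is standard. The primary hubs contribute zero in total to (11). So do the anchors, on which $F_S=F_{S_0}=-1$.

*Pair traits.* Call nine junctions *visible*: the three in $S$, the three bought by the buyer in $S$, and the three bought by $u^-$. Their positions are distinct. On a pair trait or a code trait,
$$F_S+1=\mathbf 1[\text{a junction in $S$ has height }1]+\mathbf 1[\text{a visible junction has height }1].\tag{12}$$
All positions lie in the same number of pair traits. The sum of (12) over the pair traits is at most twelve times that number. Equality holds exactly when the rows of the visible junctions are pairwise within cyclic distance $2$, as they are for $S_0$.

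If equality fails for $S$, then (11) is at least $z^5-O(z^4)>0$. So assume it holds. The junctions of $S$ share a residue, so they lie in a single row $t_1$. Let $t_2$ be the row of the buyer in $S$. Then $-1,t_1,t_2$ are three consecutive rows in some order.

*Direction traits.* As a function of the trait's row, $F_S+1$ is the maximum of three functions:

* from $f^-$, the value $2$ at row $-1$ and $1$ at row $-2$;
* from the junctions, the value $3$ at row $t_1$;
* from the buyer, the value $2$ at row $t_2$ and $1$ at rows $t_2\pm1$.

Each is taken to be $0$ at all other rows. The six possibilities give the following sums.

| $(t_1,t_2)$ | $(0,1)$ | $(1,0)$ | $(0,-2)$ | $(-2,0)$ | $(-2,-3)$ | $(-3,-2)$ |
|---|---|---|---|---|---|---|
| sum of $F_S+1$ | $9$ | $8$ | $8$ | $8$ | $8$ | $7$ |

Unless $(t_1,t_2)=(0,1)$, as for $S_0$, the quantity (11) is at least $z^4-O(z^3\log z)>0$.

*Code traits.* The junctions of $S$ now form row $0$ of a unique polynomial $P'$, and its buyer is $(1,P'')$ for some $P''$. Fix $(t,a,e)$ and sum (12) over the $q^3$ choices of $Q$.

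A junction at $(t,a)$ has height $1$ for exactly $q^2$ choices. Three junctions filling row $t-1$ include one of height $1$ for every choice except one, namely the polynomial that interpolates their $e$-th coordinates. So the first indicator has a sum independent of $S$. The same is true of the second indicator unless $t\in\{0,1\}$. Writing $\lambda=\lambda_{(t,a)}$, its sum in those two cases is
$$q^3-1+\mathbf 1[P'(\lambda)_e=P(\lambda)_e]\quad(t=0),\qquad q^3-1+\mathbf 1[P''(\lambda)_e=P'(\lambda)_e]\quad(t=1).$$
For $S_0$ all these sums equal $q^3$. If they all do so for $S$, then $P'=P$ and $P''=P'$, which means $S=S_0$. Hence one of them is smaller, and (11) is at least $z^3-O(1)>0$. ∎

## 5 The Prices at Which Large Girth Occurs

The main theorem now follows.

*Proof of Theorem 1.* The graph $G$ has $n$ vertices. Its leaves lie on no cycle, so by Lemma 10 it is not a tree and has girth at least $g$. By Lemmas 13, 14 and 15, every change of strategy raises the cost of the agent that makes it. ∎

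In $G$, all but an $o(1)$ fraction of the pairs of agents are leaves of different hubs, and these are at distance more than $R$. So the total cost of the agents is at least $(1-o(1))Rn^2$, while a star costs less than $3n^2$. As $g$ is arbitrary, this proves the remark on the price of anarchy in Section 1.3.

We turn to the upper bound.

*Proof of Theorem 2.* Take an equilibrium of finite girth $\gamma$, and put $k=n/(2\alpha)\ge3$. Let $H$ be the graph left after repeatedly deleting vertices of degree one. Every agent lies in a pendant tree rooted at a unique vertex of $H$.

Call $u\in H$ *heavy* if more than $n/2$ agents lie in the trees rooted at $u$ and at its neighbours in $H$. Any two heavy vertices are within distance $2$ of each other.

Suppose $u\in H$ is not heavy. Then at least $n/2$ agents have a shortest path from $u$ through some $x\in H$ with $d(u,x)=2$. Buying $ux$ shortens all such paths through $x$, so each $x$ serves at most $\alpha$ of these agents. Hence at least $k$ vertices of $H$ are at distance exactly $2$ from $u$.

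Let $r=\lfloor(\gamma-1)/2\rfloor$; we may assume $r\ge2$. Take a shortest path tree of $H$, rooted at a heavy vertex if there is one. Every edge of $H$ at a vertex of depth less than $r$ is a tree edge. Since $H$ has minimum degree at least two, each such vertex has a child.

Let $x$ have depth between $2$ and $r-3$, and let $y$ be a child of $x$. Then $y$ is not heavy. The vertices of $H$ at distance $2$ from $y$ are the parent of $x$, the siblings of $y$ and the grandchildren of $y$. Each sibling has a grandchild of its own. So $x$ has at least $k-1$ descendants three levels below it.

It follows that $n\ge(k-1)^{\lfloor(r-2)/3\rfloor}$. Thus $r\le4+3\log n/\log(k-1)$, and $\gamma\le2r+2$ gives the bound. ∎

*Proof of Corollary 3.* If $\alpha=n^{1-o(1)}$, then for every $g$, Theorem 1 applies for all large $n$. Otherwise there is an $\varepsilon>0$ such that $\alpha\le n^{1-\varepsilon}$ for infinitely many $n$. Along these $n$, Theorem 2 bounds the girth by $10+6/\varepsilon+o(1)$. ∎

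## 6 Conclusion

Cycles in a Nash equilibrium can all be arbitrarily long, even at the linear price $n/5$. So an argument for the tree conjecture cannot dispose of large girth without using the size of the price again.

The construction also bears on the closing question of [7], which asks when an equilibrium can have a min-cycle that is not directed. Every hub $i$ lies on a cycle, since its initial ports for two other hubs $j,j'$ are joined through $j$ and $j'$ by shortest paths that avoid $i$. The smallest cycle through an edge is a min-cycle (see [7]), and a hub buys no edge of any cycle. Hence the equilibria of Theorem 1 contain non-directed min-cycles of length at least $g$.

We leave two gaps. First, for small fixed $\varepsilon$ and large $n$, the largest girth at $\alpha=n^{1-\varepsilon}$ lies between $\Omega(\varepsilon^{-1/4})$ and $O(\varepsilon^{-1})$. Second, let $C^*$ be the supremum of the constants $C$ for which the girth is unbounded at $\alpha=Cn$. Theorem 1 and [4] give $1/5\le C^*\le1$. The lower bound comes from our choice of primary traits, and we do not claim that it is optimal.
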